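# The Price of Minimal Stabilization Experiments: Spectrum, Dimension, and Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peregudin and Dinh proved that the shortest universal pulse experiments for data-driven stabilization lose only a bounded factor in noise tolerance against a plant-informed causal oracle, provided the spectral radius is bounded and the spectrum is separated near the unit circle. We determine the worst-case loss over controllable plants with any given characteristic polynomial $p$, up to factors polynomial in the numbers $n$ of states and $m$ of inputs. With exact states it is an explicit number $\chi(p)$, and the bound on the spectral radius turns out to be unnecessary. With $m\ge2$ and a fixed positive ratio of sensor to process error, it is the larger of $\chi(p)$ and the coefficient norm of $p$. On plants with spectral radius at most $r\in(0,1)$, the worst-case loss is $((1+r)/(1-r))^{n-1}$, again up to polynomial factors. For fixed $m$ and $r$ and large $n$, the duration $mn(1+r)/(1-r)$ is a sharp threshold between exponential and polynomial worst-case loss of predetermined inputs on this class.

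## I. Introduction

A minimal experiment saves time, but it may pay for this in sensitivity to noise. Peregudin and Dinh [1] made the price measurable. They judge a bounded input, applied from rest, by the largest error level at which each resulting record yields a gain and a quadratic Lyapunov function for all models that explain it. Their benchmark is an oracle that knows the plant, uses feedback, and may choose any finite duration. We call the ratio of the oracle's tolerance to that of an experiment the *loss* of the experiment.

Their main theorem [1, Thm. 5] bounds the loss of two pulse sequences of minimal length. It assumes a bounded spectral radius and separated roots near the unit circle. The constants come from compactness, so their dependence on the dimension and on the separation is unknown. It is also left open whether the radius bound is needed. We replace both hypotheses by explicit estimates valid for all controllable plants, and we prove converses.

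### A. Principal results

Let $p$ be the characteristic polynomial, $\|p\|_1$ the sum of the moduli of its coefficients, and $\chi(p)=\|p\|_1/b(p)$, where $b(p)$ is the root margin defined in (4).

- *Exact states.* For every $p$, the worst-case loss of the shortest pulse sequence is $\chi(p)$, up to explicit polynomial factors in $n$ and $m$. Separation near the circle therefore suffices without any bound on the spectral radius.

- *Measured states.* For $m\ge2$ and a fixed positive error ratio, the answer becomes $\max\{\chi(p),\|p\|_1\}$. Here the spectral radius does matter. The upper bound also holds for $m=1$.

- *A sharp duration threshold.* Fix $m$ and $r\in(0,1)$, and put $\gamma_r=(1+r)/(1-r)$. On plants with spectral radius at most $r$, the shortest pulses lose $\gamma_r^{n-1}$ up to polynomial factors. As $n\to\infty$, every predetermined input of duration $\gamma mn$ has exponential worst-case loss if $\gamma<\gamma_r$. If $\gamma>\gamma_r$, more widely spaced pulses have polynomial loss.

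### B. Related work and scope

The criterion, the pulse sequences, and the record margin are those of [1], which builds on the certificates of [3], [4]. Our root margin is a variant of the one in [1]. Exact noise limits for scalar plants and plant-informed predetermined inputs were found in [2] using periodic signals.

Filtering a trajectory by an annihilating polynomial is a standard way to prove excitation bounds [5], [6]. The matrix $\mathcal H$ and the norm $\|p\|_1$ used below also occur in the sufficient conditions for identification of [7, Lemma 20]. We show that they govern the comparison with the oracle. Exponential hardness of learning to stabilize is known under stochastic noise [8]. Our lower bounds are relative, since they use plants on which the oracle does well. Online designs, such as [9], [10], are not covered by our converses.

We borrow the peak-gain estimate of Boyd and Doyle [11] and the counting argument behind Spijker's lemma [12]. The number $\gamma_r$ is known as the edge of the coefficient range of powers of a Blaschke factor [13]. We combine it with a bound on powers of contractions in the manner of [14] and an elementary form of Slepian's concentration phenomenon [15].

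Section II fixes the setting, Section III determines the loss, Section IV treats duration, and Section V gives examples. Each theorem is followed by the idea of its proof, and the Appendix supplies the details.

### C. Notation

Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. We write $\sigma_{\min}$ for the least row singular value, $\rho$ for the spectral radius, $\dagger$ for the pseudoinverse, and $\mathbb T$ for the unit circle. A superscript $0$ on data means error-free. Signals vanish at negative times.

## II. Problem and robustness criterion

We use the model of [1]. The real plant has $n$ states and $m$ inputs:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \tilde x_t=x_t+v_t,\qquad x_0=0,\qquad \|u_t\|_\infty\le1 .$$
For duration $T$, the matrices $X,U,W$ collect the samples at times $0,\dots,T-1$, and $Y=[x_1\cdots x_T]$. Let $V=[v_0\cdots v_T]$, with first and last $T$ columns $V_-$ and $V_+$. The record consists of $\tilde X=X+V_-$, $\tilde Y=Y+V_+$, and $U$. At level $\varepsilon$ and error ratio $\kappa\ge0$, the errors obey
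$$\|W\|\le\delta_w=\varepsilon\sqrt T,\qquad \|V\|\le\delta_v=\kappa\varepsilon\sqrt T .$$

A real pair $(A',B')$ is *compatible* if it can produce the record from the zero state with errors within these bounds. A *certificate* is a gain $K$ and a matrix $P\succ0$ with $(A'+B'K)^\top P(A'+B'K)\prec P$ for all compatible pairs.

### A. Tolerance and the causal oracle

A level is *certified* for a policy $\pi$ if all records that the true plant can generate at that level have certificates. The *tolerance* $\varepsilon_T^\kappa(\pi)$ is the supremum of those $e$ for which all levels below $e$ are certified. The oracle tolerance is
$$\Gamma=\sup_{T,\pi}\varepsilon_T^0(\pi),$$
where $\pi$ ranges over deterministic causal policies, which may depend on the plant. Always $\varepsilon_T^\kappa(\pi)\le\varepsilon_T^0(\pi)\le\Gamma$.

Let $U_{L,T}$ be the sequence of duration $T$ with $u_{jL}=e_{j+1}$ for $0\le j<m$ and all other inputs zero. By [1, Thm. 2], the sequences
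$$U_{\rm exact}=U_{n,\,mn+1},\qquad U_{\rm meas}=U_{n+1,\,m(n+1)}$$
are shortest among predetermined inputs with positive tolerance on all controllable plants, for $\kappa=0$ and $\kappa>0$ respectively. Their tolerances are denoted by $E_{\rm exact}$ and $E^\kappa_{\rm meas}$.

### B. Controllability and spectral scales

Let $p(z)=\sum_{i=0}^da_iz^{d-i}$, with $a_0=1$, be any real polynomial such that $p(A)=0$. Put
$$H_k=\sum_{i=0}^ka_iA^{k-i}\quad(0\le k<d),\qquad \mathcal H=[H_0B\ \cdots\ H_{d-1}B].$$
Set $H_k$ and $a_k$ to zero outside their ranges. Then
$$H_k=AH_{k-1}+a_kI,\qquad R(z):=(zI-A)^{-1}=\frac{\sum_kH_kz^{d-1-k}}{p(z)}. \tag{1}$$
For $q\in\mathbb R^n$ and $c\in\mathbb R^m$, let $f_k=q^\top H_{k-1}B+a_kc^\top$ and $f(q,c)=[f_0\cdots f_d]$. Thus
$$q^\top R(z)B+c^\top=\frac{\sum_kf_kz^{d-k}}{p(z)}. \tag{2}$$
The two controllability scales are
$$\sigma=\sigma_{\min}(\mathcal H)=\min_{\|q\|=1}\|f(q,0)\|,\qquad \sigma_+=\min_{\|q\|=1,\;c}\|f(q,c)\|. \tag{3}$$
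Since $f_0=c^\top$, controllability gives $0<\sigma_+\le\sigma$.

Let $\varrho_1(z)\le\dots\le\varrho_d(z)$ be the distances from $z$ to the roots of $p$, counted with multiplicity. Define
$$b(p)=\min_{z\in\mathbb T}\ \max\{1,\varrho_1(z)\}\prod_{j=2}^d\varrho_j(z),\qquad \chi(p)=\frac{\|p\|_1}{b(p)},\qquad \chi_+(p)=\max\{\chi(p),\|p\|_1\}. \tag{4}$$
The last two numbers are infinite exactly when $p$ has a multiple root on $\mathbb T$. For the minimal polynomial $p_A$, deleting the factor $\max\{1,\varrho_1\}$ gives the margin $b_\partial(A)$ of [1]. Hence $b(p_A)\ge b_\partial(A)$.

## III. The loss of the shortest experiments

### A. The record margin

For real $X,Y\in\mathbb R^{n\times T}$, let $r_{\rm rec}(X,Y)$ be the largest $\delta\ge0$ for which some $Q\succeq0$ satisfies
$$\delta^2\|q\|^2+q^\top Qq-q'^\top Qq'\le\|q^\top X-q'^\top Y\|^2\qquad\text{for all }q,q'\in\mathbb R^n. \tag{5}$$
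We use the following known facts.

**Lemma 1** ([1, Lemma 3 and its proof in Appendix C]). *Let $\Sigma$ be the set of pairs with $\|Y-A'X-B'U\|\le\delta$, and suppose it is nonempty.*

*(a) If $\delta<r_{\rm rec}(X,Y)$, semidefinite programming yields $Q\succ0$ and $\Theta$ with*
$$X\Theta=I,\qquad \Theta^\top\Theta+(Y\Theta)^\top Q^{-1}Y\Theta\prec P:=(Q+\delta^2I)^{-1}, \tag{6}$$
*and $(U\Theta,P)$ is a certificate for $\Sigma$.*

*(b) If some pair fits the data exactly and $\Sigma$ has a certificate, then $\delta<r_{\rm rec}(X,Y)$.*

*(c) One has $r_{\rm rec}(X,Y)=\min\|FX-DFY\|_F$, over real $F\in\mathbb R^{2n\times n}$ and $D$ with $\|F\|_F=1$ and $\|D\|\le1$.*

In [1], part (c) is written as the minimum of $\|F_1^\top X+F_2^\top Y\|_F$ subject to $\|F_1\|_F=1$ and $F_2F_2^\top\preceq F_1F_1^\top$. The last constraint says that $F_2^\top=-DF_1^\top$ for a contraction $D$. By (b) and (c), the margin is continuous, and every experiment satisfies
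$$\varepsilon_T^\kappa\le\frac{\|q^\top X^0\|}{\sqrt T\,\|q\|}\qquad(q\ne0). \tag{7}$$

### B. Bounds for every controllable plant

**Theorem 2** (Pulse guarantee and oracle ceiling). *Let $(A,B)$ be controllable, and let $p$ be a real monic polynomial of degree $d$ with $p(A)=0$.*

*(i) Let $T\ge(m-1)L+d+1$. Then*
$$\varepsilon_T^0(U_{L,T})\ge\frac{\sigma}{3md^2\sqrt T\,\|p\|_1}\qquad\text{if }L\ge d,$$
$$\varepsilon_T^\kappa(U_{L,T})\ge\frac{\sigma_+}{10\max\{1,\kappa\}\,d^2\sqrt T\,\|p\|_1}\qquad\text{if }L>d .$$
*The certificates can be computed from the record and the error bounds alone.*

*(ii) If $b(p)>0$, then*
$$\Gamma\le\frac{32\sqrt m\,nd^3\,\sigma}{b(p)},\qquad \Gamma\le\frac{50\sqrt m\,nd^3\,\sigma_+}{\min\{1,b(p)\}} .$$

*Proof idea.* Filtering the record by $p$ turns each pulse response into a finite chain of columns of $\mathcal H$, however fast the state grows. A Bézout identity bounds the filtered disturbance by the same columns. For the ceiling, a certifiable record expresses every state direction as an absolutely summable combination of the Laurent coefficients of $R(z)B$. These are controlled by the Laurent coefficients of $1/p$, which we bound in terms of $b(p)$.

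### C. The worst case for each spectrum

For a real monic $p$ of degree $n$, let $\Lambda_{\rm exact}(p)$ and $\Lambda^\kappa_{\rm meas}(p)$ be the suprema of $\Gamma/E_{\rm exact}$ and $\Gamma/E^\kappa_{\rm meas}$ over all controllable $m$-input plants with characteristic polynomial $p$.

**Theorem 3** (Loss of the shortest pulse sequences). *For all $n,m\ge1$, all $\kappa>0$, and every such $p$,*
$$\frac{\chi(p)}{2000\,n^3}\le\Lambda_{\rm exact}(p)\le140\,m^2n^{13/2}\chi(p), \tag{8}$$
$$\frac{\chi(p)}{2000\,n^3}\le\Lambda^\kappa_{\rm meas}(p)\le710\max\{1,\kappa\}\,mn^{13/2}\chi_+(p). \tag{9}$$
*If $m\ge2$, then also*
$$\Lambda^\kappa_{\rm meas}(p)\ge\frac{\min\{1,\kappa\}\,\chi_+(p)}{2400\,n^5}. \tag{10}$$
*For an individual plant, the upper bounds remain valid with $p_A$ in place of $p$.*

For fixed dimensions, the exact-state loss is therefore bounded over a set of characteristic polynomials if and only if $\chi$ is bounded on that set. With measured states and $m\ge2$, it is necessary and sufficient that both $\chi$ and the root moduli be bounded. For $m=1$, the two sides of (9) match up to the stated factors when $b(p)\le1$. We do not determine the single-input measured loss for large $b(p)$.

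*Proof idea.* Choose coordinates in which the disturbance acts almost entirely along the real and imaginary parts of one resolvent vector. An oracle using at most $n+1$ sinusoids tolerates this disturbance, while the short record barely excites those directions. For (10), one actuator nearly cancels the response to another, which makes a state row almost dependent on the input rows.

**Corollary 4** (Three spectral classes). *Let $(A,B)$ be controllable.*

*(a) If $\rho(A)\le M$ and $b_\partial(A)\ge b_0>0$, then $\chi_+(p_A)\le(1+M)^n/\min\{1,b_0\}$.*

*(b) Let $0<\Delta\le1$. Suppose that no open disk of radius $\Delta$ centered on $\mathbb T$ contains two roots of $p_A$, counted with multiplicity. Then, whatever the spectral radius,*
$$\Gamma\le140\,m^2n^{13/2}\,3^n\Delta^{1-n}E_{\rm exact}.$$

*(c) Fix $\kappa>0$. For either shortest pulse sequence, the supremum of the loss over $\rho(A)\le r<1$ equals $\gamma_r^{n-1}$ up to factors polynomial in $n,m$ and independent of $r$.*

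Part (a) makes the comparison in [1, Thm. 5] explicit, and part (b) removes its radius hypothesis for exact states. Part (c) shows that the constant in that comparison must grow exponentially with $n$, and gives the exact rate on stable disks.

## IV. The duration needed for polynomial loss

The exponential loss in Corollary 4(c) cannot be avoided by choosing another sequence of the same length. It disappears when the duration is multiplied by a constant, which can be found exactly.

**Theorem 5** (Sharp duration threshold). *Fix $m\ge1$, $r\in(0,1)$, $\kappa\ge0$, and $\gamma>0$. There are $C,\theta>0$ such that the following hold for all sufficiently large $n$.*

*(i) If $\gamma>\gamma_r$, the sequence $U_{L,mL}$ with $L=\lceil\gamma n\rceil+1$ has loss at most $Cn^{13/2}$ on every controllable plant with $\rho(A)\le r$.*

*(ii) If $\gamma<\gamma_r$, every predetermined input of duration at most $\gamma mn$ has loss at least $e^{\theta n}$ on some controllable plant with $\rho(A)=r$ and $\|A\|,\|B\|\le1$.*

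*Proof idea.* Above the threshold, the characteristic polynomial has a multiple of degree $\lceil\gamma n\rceil$ that is nearly a monomial, and Theorem 2 applies to this multiple. Below it, consider a narrow frequency band $[-\omega,\omega]$. The plants provide about $\gamma_rmn\omega/\pi$ independent responses concentrated in the band, but a record of duration $T$ resolves only about $T\omega/\pi$ of them.

## V. Examples

The table lists worst-case losses up to polynomial factors in $n$ and $m$, for fixed $\kappa>0$.

| Characteristic polynomial | Exact states | Measured states, $m\ge2$ |
|---|---|---|
| $z^n-a$ | $1$ | $1+\lvert a\rvert$ |
| $(z-r)^n$, $0<r<1$ | $\gamma_r^{n-1}$ | $\gamma_r^{n-1}$ |

### A. A ring with arbitrary gains

A directed cycle whose link gains have product $a$ has $p=z^n-a$. We claim that $\chi(p)<5$ for all $n$ and $a$. If $|a|\le1/2$ or $|a|\ge2$, this follows from $b(p)\ge\big||a|-1\big|$. Otherwise $\|p\|_1\le3$. Put $s=|a|^{1/n}$, and let $\phi\in[0,\pi/n]$ be the angle from $z\in\mathbb T$ to the nearest root. Then
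$$|p(z)|^2=(1-s^n)^2+4s^n\sin^2(n\phi/2)\ge\tfrac12\varrho_1(z)^2,$$
so $b(p)\ge1/\sqrt2$. The exact-state loss of a controllable ring is thus polynomial, uniformly in its gains. This family has unbounded spectral radius and lies outside [1, Thm. 5].

### B. Repeated stable poles

For $p=(z-\frac12)^n$, all roots are far from the circle, yet the worst-case loss is $3^n$ up to polynomial factors. Pulses spaced about $3.01n$ steps apart have polynomial loss on the whole class $\rho(A)\le\frac12$. No predetermined inputs of duration $2.99mn$ do.

## VI. Conclusions

Up to polynomial factors, the worst-case price of the shortest exact-state pulse experiment can be read from the characteristic polynomial. With several inputs, sensor errors add a second term that grows with the spectral radius. On stable disks the price is exponential in the dimension, and lengthening the experiment by any factor above $(1+r)/(1-r)$ makes it polynomial. The optimal powers of $n$ and $m$, and the single-input measured loss for large $b(p)$, remain open.

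## Appendix: Proofs

### A. Proof of Theorem 2: the pulse guarantee

*Two algebraic estimates.* By (1),
$$H_lH_j-H_{l-1}H_{j+1}=a_lH_j-a_{j+1}H_{l-1}.$$
Sum over $0\le l\le i$ with $j=i+k-l$. For $0\le i,k<d$, this gives the Bézout identity
$$q^\top H_iH_kB=\sum_{l=0}^i\big(a_lf_{i+k+1-l}-a_{i+k+1-l}f_l\big),$$
in which the terms containing $c$ cancel. The total coefficient of any $f_l$ is $0$ or $\pm a_{i+k+1-l}$. For fixed $i$, these coefficients form a matrix with absolute row and column sums at most $\|p\|_1$. Hence $\|q^\top H_i\mathcal H\|\le\|p\|_1\|f(q,c)\|$. Also $f_k(A^\top q,B^\top q)=q^\top H_kB$. By (3),
$$\sigma\|q^\top H_i\|\le\|p\|_1\|f(q,c)\|,\qquad \sigma_+\|q^\top A\|\le\|q^\top\mathcal H\|. \tag{11}$$

*The filtered record.* Let $\Phi=[a_{t-s}]_{0\le s,t<T}$, so that $\|\Phi\|\le\|p\|_1$. Since $x_0=0$, column $t$ of $X\Phi$ is $\xi_t$ and column $t$ of $Y\Phi$ is $\xi_{t+1}$, where
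$$\xi_t=\sum_ia_ix_{t-i}=\sum_{k=0}^{d-1}H_k(Bu_{t-1-k}+w_{t-1-k}). \tag{12}$$
Let $\Phi_1$ consist of the columns $t=jL+k+1$ of $\Phi$, for $0\le j<m$ and $0\le k<d$. At these times $\xi_t^0=H_kBe_{j+1}$, because $L\ge d$.

Fix $F\ne0$ and a contraction $D$, and put $G=FX^0\Phi_1$. Then $\|G\|_F=\|F\mathcal H\|_F\ge\sigma\|F\|_F$. The successor of each selected $\xi_t^0$ is either the next selected vector or zero. It is zero after the last one and, if $L>d$, after each group of $d$. Thus $FY^0\Phi_1=GN$ for a contraction $N$ with $N^\nu=0$, where $\nu=md$ in general and $\nu=d$ if $L>d$. The identity
$$G=\sum_{j<\nu}D^j(G-DGN)N^j$$
gives $\|G-DGN\|_F\ge\|G\|_F/\nu$.

By (12), the disturbance changes each of $FX\Phi_1$ and $FY\Phi_1$ by at most $\delta_w\sum_k\|FH_k\|_F$ in Frobenius norm. Applying (11) to the rows of $F$, we obtain
$$\|p\|_1\|FX-DFY\|_F\ge\Big(\frac1\nu-\frac{2d\|p\|_1\delta_w}{\sigma}\Big)\|G\|_F. \tag{13}$$

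*Exact states.* Suppose $\eta:=\|p\|_1\delta_w/\sigma<1/(3md^2)$. The bracket in (13) then exceeds $\eta$. Hence $r_{\rm rec}(X,Y)>\delta_w$, and Lemma 1(a) gives a certificate.

*Measured states.* Let $L>d$ and $\delta=\max\{\delta_w,\delta_v\}$. Suppose $\eta:=\|p\|_1\delta/\sigma_+<1/(10d^2)$. The entries of $(q^\top X^0+c^\top U)\Phi$ at the times $jL+k$, $0\le k\le d$, are those of $f(q,c)$. For unit $q$ and any $c$, (11) and (12) therefore give
$$\|p\|_1\|q^\top\tilde X+c^\top U\|\ge(1-d\eta)\|f(q,c)\|-\eta\sigma_+\ge\tfrac45\sigma_+ .$$
Consequently $\Theta_0=(\tilde X(I-U^\dagger U))^\dagger$ satisfies $\tilde X\Theta_0=I$, $U\Theta_0=0$, and $\delta\|\Theta_0\|\le1/8$.

Compute $\hat A=\tilde Y\Theta_0$ and $S=(I+\hat A\hat A^\top)^{1/2}$. A compatible pair has residual
$$\Xi=\tilde Y-A'\tilde X-B'U=W'+V'_+-A'V'_-,$$
and $A'=\hat A-\Xi\Theta_0$. Eliminating $A'$ yields
$$\Xi=[I\ \ \hat A]\begin{bmatrix}W'+V_+'\\-V_-'\end{bmatrix}(I-\Theta_0V'_-)^{-1},\qquad \|S^{-1}\Xi\|\le\tfrac87\sqrt5\,\delta\le3\delta .$$
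By Lemma 1(a), in the coordinates $S^{-1}x$, a certificate can be computed whenever
$$r_{\rm rec}(S^{-1}\tilde X,S^{-1}\tilde Y)>3\delta. \tag{14}$$

It remains to check (14). Both $\|F\|_F$ and $\|FA\|_F$ are at most $\|G\|_F/\sigma_+$, by (3) and (11). Since $\hat A=A+(W+V_+-AV_-)\Theta_0$, we get $\|F\hat A\|_F\le\frac{11}8\|G\|_F/\sigma_+$, and so $\|FS\|_F\le2\|G\|_F/\sigma_+$. Adding the sensor errors to (13) gives
$$\|p\|_1\|F\tilde X-DF\tilde Y\|_F\ge\big(d^{-1}-2d\eta-2\eta\big)\|G\|_F>6\eta\|G\|_F\ge3\delta\|p\|_1\|FS\|_F .$$
Lemma 1(c) now proves (14). ∎

### B. Laurent coefficients of $1/p$

**Lemma 6.** *If $p$ is monic of degree $d$ and has no root on $\mathbb T$, every Laurent coefficient of $1/p$ on $\mathbb T$ has modulus at most $8d^{5/2}/b(p)$.*

*Proof.* Write $b=b(p)$. We estimate $\oint z^kp(z)^{-1}dz$ for $k\in\mathbb Z$. The set where $\varrho_1\ge1$ contributes at most $2\pi/b$. Partition the rest of $\mathbb T$ into sets $\Omega_i$ on which $\lambda_i$ is a nearest root, breaking ties by index.

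Fix $i$. Put $p_i=p/(z-\lambda_i)$, so that $|p_i|\ge b$ on $\Omega_i$. Write $t=|z-\lambda_i|$. Let $s_j=|\lambda_j-\lambda_i|$ for $j\ne i$, let $s_i=1$, and let $s=\min_js_j$. We divide $\Omega_i$ into three parts.

*The core $t<s/(5d)$.* If this disk meets $\mathbb T$, the intersection is an arc contained in $\Omega_i$. On the closed disk,
$$|p_i|\ge\Big(\frac{5d-1}{5d+1}\Big)^{d-1}b\ge\frac b2 .$$
Move the arc to the boundary of this disk, toward $|z|<1$ if $k\ge0$ and toward $|z|>1$ otherwise. On the region swept, $|z^k|\le1$, and the only possible pole is $\lambda_i$. The new arc and the residue each contribute at most $4\pi/b$.

*The annuli $s_j/(5d)\le t\le s_j$.* The part of $\mathbb T$ with $t\le\tau$ has length at most $2\pi\tau$. Integration by parts bounds $\int|dz|/t$ over one annulus by $2\pi(1+\log5d)$. All the annuli together contribute at most $2\pi d(1+\log5d)/b$.

*The remainder.* Here each $j\ne i$ satisfies $s_j<t$ or $s_j>5dt$. The first case occurs at least once, because $s<t<1$. In the sum
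$$(z-\lambda_i)\frac{p_i'(z)}{p_i(z)}=\sum_{j\ne i}\Big(1-\frac{\lambda_j-\lambda_i}{z-\lambda_i}\Big)^{-1},$$
terms of the first kind have real part above $1/2$, and the others have modulus at most $1/(4d)$. The sum has modulus at least $1/4$, so $1/|p|\le4|(1/p_i)'|$.

We now count as in [12]. For each $\alpha\in\mathbb T$, the function $\operatorname{Re}(\alpha/p_i)$ on $\mathbb T$ is either constant or takes each value at most $2(d-1)$ times. Its variation over $\{|p_i|\ge b\}$ is therefore at most $4(d-1)/b$. Averaging over $\alpha$ gives
$$\int_{\Omega_i}|(1/p_i)'|\,|dz|\le2\pi(d-1)/b .$$
The remainder contributes at most $8\pi(d-1)/b$.

Summing over $i$ and dividing by $2\pi$ gives the bound $[1+d^2(5+\log5d)]/b\le8d^{5/2}/b$. ∎

### C. Proof of Theorem 2: the oracle ceiling

Let $\varepsilon>0$ be certified for a causal policy, and let $(X,Y,U)$ be its error-free record. Then $\delta=\varepsilon\sqrt T<r_{\rm rec}(X,Y)$ and $\|U\|_F^2\le mT$. We use nothing else about the policy.

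Both properties persist if we keep $U$ and replace $A$ by $sA$, with $s$ near one. For the polynomial $s^dp(z/s)$, the quantities $b$ and $f(q,c)$ depend continuously on $s$. By passing to the limit, we may assume that $p$ has no root on $\mathbb T$.

Split $q=q_s+q_u$ along the stable and unstable invariant subspaces of $A^\top$. The Laurent coefficients of $q^\top R(z)B$ are $q_s^\top A^kB$ and $-q_u^\top A^{-k-1}B$ for $k\ge0$, with inverses taken on the unstable subspace. Let $\mu$ be the supremum of their norms. We claim that
$$\varepsilon\|q\|\le4n\sqrt m\,\mu. \tag{15}$$
We use the following form of the estimate in [11], obtained by separating even and odd $k$ and applying Cauchy–Schwarz:
$$\sum_{k\ge0}\|C_1M^kC_2\|\le2\Big(\sum_{k\ge0}\|C_1M^k\|_F^2\Big)^{1/2}\Big(\sum_{k\ge0}\|M^kC_2\|_F^2\Big)^{1/2}. \tag{16}$$

*Stable part.* Let the rows of $F$ be a basis of the stable subspace, with $FA=A_sF$ and $B_s=FB$. By controllability, the basis can be chosen so that $A_sA_s^\top+B_sB_s^\top=I$. Complete $[A_s\ B_s]$ by rows $[C_s\ D_s]$ to an orthogonal matrix, and put $Z=C_sFX+D_sU$. Orthogonality gives
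$$FX-A_s^\top FY=C_s^\top Z,\qquad \|Z\|_F^2=\|U\|_F^2-\|Fx_T\|^2\le mT .$$
Apply (5) to the vectors $F^\top A_s^k\alpha$ and $F^\top A_s^{k+1}\alpha$, and sum over $k\ge0$. The terms in $Q$ telescope to a nonnegative number, so
$$\delta^2\sum_k\|F^\top A_s^k\alpha\|^2\le mT\sum_k\|C_sA_s^k\alpha\|^2=mT\|\alpha\|^2 .$$
Hence $\sum_k\|F^\top A_s^k\|_F^2\le mn/\varepsilon^2$. The Gramian of $(A_s,B_s)$ is the identity, which gives $\sum_k\|A_s^kB_s\|_F^2\le n$ and
$$q_s=\sum_kF^\top A_s^kB_s\,(q_s^\top A^kB)^\top .$$
By (16), $\varepsilon\|q_s\|\le2n\sqrt m\,\mu$.

*Unstable part.* Take $\Theta,P$ from (6), and put $K=U\Theta$ and $M=Y\Theta=A+BK$. Inequality (6) implies
$$\Theta^\top\Theta+M^\top PM\prec P,\qquad MP^{-1}M^\top+\delta^2I\prec P^{-1}.$$
Thus $\sum_k\|\Theta M^kP^{-1/2}\|_F^2\le n$ and $\sum_k\|P^{1/2}M^k\|_F^2\le n/\delta^2$. Applying (16) to $P^{1/2}MP^{-1/2}$ gives
$$\sum_k\|KM^k\|\le2n\|U\|/\delta\le2n\sqrt m/\varepsilon .$$
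The telescoping series $q_u^\top=-\sum_kq_u^\top A^{-k-1}BKM^k$ then yields $\varepsilon\|q_u\|\le2n\sqrt m\,\mu$. This proves (15).

*Conclusion.* By (2) and Lemma 6,
$$\mu\le\frac{8d^{5/2}}{b(p)}\sum_k\|f_k\|+\|c\| .$$
For $c=0$, this is at most $8d^3\|f(q,0)\|/b(p)$. In general it is at most $(8\sqrt2\,d^3/b(p)+1)\|f(q,c)\|$. Insert these bounds in (15), minimize over unit $q$ and over $c$, and take the supremum over certified levels. ∎

### D. Proof of Theorem 3

The upper bounds follow from Theorem 2 with $d\le n$. For the lower bounds, we construct coordinates in which the oracle does well.

**Lemma 7.** *Let $(A_0,\beta)$ be a real controllable single-input pair with characteristic polynomial $p$ of degree $n$ and resolvent $R$. Let $z_0\in\mathbb T$ with $p(z_0)\neq0$, and put*
$$h=\frac{\min\{1,\varrho_1(z_0)\}}{5n},\qquad \zeta=(1-h)z_0,\qquad g=hR(\zeta)\beta .$$
*Then $\frac45\le|p(\zeta)/p(z_0)|\le\frac54$. Moreover, there is a real invertible $S$ such that $\|S^\top q\|\ge|q^\top g|$ for all real $q$, and*
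$$\Gamma(S^{-1}A_0S,\ S^{-1}B_0)\ge\frac1{60n^2}$$
*whenever $\beta$ is a column of $B_0$.*

*Proof.* Moving from $z_0$ to $\zeta$ multiplies each root distance by a factor within $1\pm1/(5n)$. This gives the first assertion.

*Choice of frequencies.* Let $\mathcal V$ be the space of functions $\varphi$ for which $p\varphi$ is a complex polynomial of degree at most $n$. The Blaschke product of the roots of $p$ in the open unit disk has modulus at least $(\frac{5n-1}{5n+1})^n>\frac35$ at $\zeta$. By the maximum principle, every nonzero $\varphi\in\mathcal V$ satisfies $|\varphi(\zeta)|<2|\varphi(z)|$ at some $z\in\mathbb T$ with $p(z)\ne0$. If $\varphi$ has a pole on $\mathbb T$, this is immediate.

By compactness of the unit sphere of $\mathcal V$, a finite set of such points serves all $\varphi$. Enlarge it to at least $n+1$ points. Choose from it $z_1,\dots,z_{n+1}$ maximizing $|\det[z_j^k/p(z_j)]|$, where $0\le k\le n$. By Cramer's rule, the Lagrange basis for these Fekete points is bounded by one on the finite set. Hence
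$$|\varphi(\zeta)|\le4n\max_j|\varphi(z_j)|\qquad(\varphi\in\mathcal V). \tag{17}$$

*Choice of coordinates.* For real $F\neq0$ and a real contraction $D$, put
$$M(z)=(I-zD)FR(z),\qquad e(z)=M(z)\beta,\qquad \mathcal E=\max_j\|e(z_j)\| .$$
The entries of $e$ lie in $\mathcal V$. Testing against unit vectors in (17) gives $\|e(\zeta)\|\le4n\mathcal E$. Since $\|(I-\zeta D)^{-1}\|\le1/h$, we get $\|Fg\|\le4n\mathcal E$. The resolvent identity gives
$$M(z)g=\frac h{\zeta-z}\big(e(z)-e(\zeta)\big)-DFg .$$
As $|\zeta-z_j|\ge h$, it follows that $\|M(z_j)g\|\le(8n+1)\mathcal E$. The same bounds hold for $\bar g$, because $\|e(\bar\zeta)\|=\|e(\zeta)\|$.

If $\mathcal E=0$, then $e\equiv0$, and controllability forces $F=0$. By compactness, $\|F\|_F/\mathcal E$ is therefore bounded uniformly in $F$ and $D$. Choose $S$ with
$$SS^\top=\tfrac12(gg^*+\bar g\bar g^*)+\eta^2I .$$
Then $\|S^\top q\|\ge|q^\top g|$. For sufficiently small $\eta>0$, and for all $F,D,j$,
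$$\|FS\|_F+\|M(z_j)S\|_F\le14n\mathcal E. \tag{18}$$

*The oracle's experiment.* Let $\mathcal Z$ be the set of the $z_j$ and their conjugates, so that $|\mathcal Z|\le4n$. Drive only the column $\beta$, with the real input $u_t=|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}z^t$. Multiplied by $S$, the state obeys $x_{t+1}=A_0x_t+\beta u_t+Sw_t$. Let $X,Y$ refer to this state, and let $\varepsilon\le1/(60n^2)$.

Take the node $z=z_j$ attaining $\mathcal E$, and put
$$\vartheta=\frac{z^n}{Tp(z)}\,\Phi\,(z^{-t})_{0\le t<T}.$$
The entries of $\vartheta$ equal $z^{-t}/T$, except for the last $n$, which are $O(1/T)$. Thus $\sqrt T\|\vartheta\|\to1$ as $T\to\infty$. Each $w_t$ is $O(\sqrt T)$, so the endpoint terms in the Fourier sum of (12), divided by $T$, tend to zero. With (1), this gives
$$X\vartheta=R(z)\big(\beta/|\mathcal Z|+S\hat w\big)+o(1),\qquad Y\vartheta=zX\vartheta+o(1),$$
uniformly over admissible $W$. Here $\hat w=T^{-1}\sum_tz^{-t}w_t$ has norm at most $\varepsilon$. Multiplying $FX-DFY$ by $\vartheta$ and using (18), we find
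$$T^{-1/2}\|FX-DFY\|_F-\varepsilon\|FS\|_F\ge\Big(\frac1{4n}-14n\varepsilon-o(1)\Big)\mathcal E .$$
For large $T$, this is positive for all $F,D,W$ and all the levels considered. Hence $r_{\rm rec}(S^{-1}X,S^{-1}Y)>\varepsilon\sqrt T$, and these levels are certified. ∎

*The lower bounds in (8) and (9).* Let $A_0$ be multiplication by $s$ on $\mathbb R[s]/(p)$ in the monomial basis. Take $\beta=e_1$ and $B_0=\beta e_m^\top$, and use the plant given by Lemma 7. For both shortest sequences, the error-free current-state block is $S^{-1}[0\ \ I]$. For $q\in\{\pm1\}^n$, applying (7) to $S^\top q$ shows that both tolerances are at most $1/|q^\top g|$.

The vector $p(\zeta)R(\zeta)\beta$ lists the coefficients of $\phi(s)=(p(s)-p(\zeta))/(s-\zeta)$, and $\|p\|_1\le|p(\zeta)|+2\|\phi\|_1$. Put
$$\chi_0=\frac{\min\{1,\varrho_1(z_0)\}\,\|p\|_1}{|p(z_0)|}.$$
Choosing $q$ as the sign vector of the real or the imaginary part of $g$, we obtain
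$$|q^\top g|\ge\frac{h\|\phi\|_1}{2|p(\zeta)|}\ge\frac1{20n}\Big(\frac45\chi_0-1\Big).$$
If $\chi_0\ge5$, the loss is therefore at least $\chi_0/(2000n^3)$. If $\chi_0<5$, the same holds because every loss is at least one. The supremum of $\chi_0$ over the admissible $z_0$ is $\chi(p)$, also when this is infinite.

*An obstruction from sensor errors.* For (10), we need a quantitative form of the ambiguity in [1, Thm. 1]. Suppose an error-free record has a row $y=q^\top X+c^\top U$ with
$$\|q\|=1,\qquad y_0=0,\qquad \|y\|<\min\{\delta_w,\delta_v\}. \tag{19}$$
We claim that the record has no certificate.

Put $y_T=0$. Choose a vector $\alpha$ with $Aq+\alpha\ne0$ and $(1+\|\alpha\|)\|y\|<\delta_w$. For $0<s<1$, set
$$x_t'=x_t-sqy_t,\qquad [A'\ B']=[A\ B]+\frac{sAq+\alpha}{1-s}\,[q^\top\ c^\top].$$
Then $x_0'=0$, the sensor errors are $sqy_t$, and the process errors are $-sqy_{t+1}-\alpha y_t$. All these pairs are thus compatible. A certificate bounds $A'+B'K$ uniformly, so letting $s\to1$ forces $q^\top+c^\top K=0$. Condition (19) persists when $c$ is multiplied by a number near one. Hence $c^\top K=0$ and $q=0$, a contradiction.

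*The lower bound (10).* By (9), it suffices to prove (10) with $\|p\|_1$ in place of $\chi_+(p)$. We may assume $\|p\|_1\ge8n^{3/2}$, since otherwise the claimed bound is below one.

Let $z_0$ maximize $|p|$ on $\mathbb T$. Parseval's identity gives $|p(z_0)|\ge\|p\|_1/\sqrt{n+1}$. Bernstein's inequality gives $|p^{(j)}(z_0)|\le n^j|p(z_0)|$, and so
$$|p(z)-p(z_0)|\le(e^{n|z-z_0|}-1)|p(z_0)| .$$
Therefore $\varrho_1(z_0)\ge1/(2n)$ and $h\ge1/(10n^2)$.

Keep $A_0$ and take $q=e_n$, so that $(A_0,q^\top)$ is observable. The map $(B_0,c)\mapsto f(q,c)$ is then a bijection onto $\mathbb R^{m(n+1)}$. For $U_{\rm meas}$ and $y=q^\top X^0+c^\top U$, the row $y\Phi$ is a rearrangement of $f(q,c)$. Since $\Phi$ is invertible, we may prescribe $y$ freely.

Choose $k$ with $|a_k|\ge\|p\|_1/(n+1)$. Let $y$ be the unit impulse at time $(m-1)(n+1)-k$, which is positive because $m\ge2$. Then $f_le_m=a_{k+l}$ and $c_m=a_k$. With $\beta=B_0e_m$, (2) gives
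$$|q^\top R(\zeta)\beta|\ge|a_k|-\frac{\|p\|_1}{|p(\zeta)|}>\frac{\|p\|_1}{2n}-2\sqrt n\ge\frac{\|p\|_1}{4n}.$$
Because $A_0$ is cyclic, a small perturbation of $\beta$ makes $(A_0,\beta)$ controllable. It can be chosen to preserve this lower bound, together with $y_0=0$ and $\|y\|\le\sqrt T$.

Apply Lemma 7. Then $\|S^\top q\|\ge\|p\|_1/(40n^3)$. In the new coordinates, the row $y/\|S^\top q\|$ satisfies (19) whenever $\min\{1,\kappa\}\varepsilon>40n^3/\|p\|_1$. Thus
$$\min\{1,\kappa\}E^\kappa_{\rm meas}\le\frac{40n^3}{\|p\|_1},\qquad \Gamma\ge\frac1{60n^2},$$
which proves (10). ∎

### E. Proof of Corollary 4

Let $\lambda_1,\dots,\lambda_d$ be the roots of $p_A$. Then $\|p_A\|_1\le\prod_j(1+|\lambda_j|)$, which gives (a).

For $z\in\mathbb T$, the same product is at most $3^d\prod_j\max\{1,\varrho_j(z)\}$. Under the hypothesis of (b), $\varrho_j(z)\ge\Delta$ for $j\ge2$. Hence $\chi(p_A)\le3^d\Delta^{1-d}$, and Theorem 3 gives (b).

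If $\rho(A)\le r$, then $\|p_A\|_1\le(1+r)^d$ and $b(p_A)\ge(1-r)^{d-1}$, so $\chi_+(p_A)\le2\gamma_r^{n-1}$. Conversely, $p=(z-r)^n$ has $\chi(p)=(1+r)\gamma_r^{n-1}$. Theorem 3 gives (c). ∎

### F. Proof of Theorem 5

Put $\psi(z)=(z-r)/(1-rz)$, so that $\psi(1)=1$ and $\psi'(1)=\gamma_r$. Below, "exponentially small" refers to $n\to\infty$, with constants depending only on $m,r,\gamma$.

*Powers of contractions.* Let $\gamma>\gamma_r$ and $N=\lceil\gamma n\rceil$. Let $M$ be a real $n\times n$ contraction with $\rho(M)\le r$, and let $\mathcal B(z)=\sum_k\mathcal B_kz^k$ be the Blaschke product of its eigenvalues. Its coefficients are real, and $\mathcal B(M)=0$.

Choose $s\in(1,1/r)$ with $\psi(s)<s^\gamma$. On $|z|=s$ we have $|\mathcal B|\le\psi(s)^n$. By Cauchy's estimate, $\sum_{k>N}|\mathcal B_k|$ is exponentially small. The function
$$z^N-\mathcal B(z)\sum_{k\le N}\mathcal B_kz^{N-k}$$
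takes the value $M^N$ at $M$. On $\mathbb T$ it equals $\mathcal B(z)\sum_{k>N}\mathcal B_kz^{N-k}$, because $\mathcal B(z)\mathcal B(1/z)=1$. Von Neumann's inequality shows that $\|M^N\|$ is exponentially small.

*Part (i).* Call a stable controllable pair *normalized* if $AA^\top+BB^\top=I$. Every stable controllable pair is similar to a normalized one. For a normalized pair with $\rho(A)\le r$, the matrix $\mathcal C_N=[B\ \cdots\ A^{N-1}B]$ satisfies
$$\mathcal C_N\mathcal C_N^\top=I-A^N(A^N)^\top\succeq\tfrac14I \tag{20}$$
for large $n$.

Given the characteristic polynomial $p$ of a plant in the class, take a normalized single-input pair $(M,\beta)$ with the same polynomial. By (20), $M^N\beta$ is a combination of $\beta,\dots,M^{N-1}\beta$ with exponentially small coefficients. Since $\beta$ is cyclic, $p$ has a real monic multiple $\hat p$ of degree $N$ with $\|\hat p-z^N\|_1\le\frac12$. Thus $\|\hat p\|_1\le\frac32$ and $b(\hat p)\ge\frac12$. Theorem 2, applied to $\hat p$, proves (i).

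For a normalized plant, the matrix $\mathcal H$ associated with $\hat p$ is $\mathcal C_N(\Phi\otimes I_m)$, where $\Phi$ has size $N$ and $\|\Phi-I\|\le\frac12$. Hence $\sigma\ge\frac14$. Taking $N=\lceil2\gamma_rn\rceil$ in Theorem 2(i) gives
$$\Gamma\ge c_0n^{-5/2} \tag{21}$$
for large $n$ and all normalized plants with $\rho(A)\le r$, where $c_0>0$ depends only on $m$ and $r$.

*Concentrated polynomials.* Let $J_\omega=\{z\in\mathbb T:|\arg z|\le\omega\}$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb T)$ with normalized measure.

**Lemma 8.** *Fix $\omega\in(0,\pi)$ and $\eta>0$. There is $\theta>0$ such that, for large $N$, the real polynomials of degree less than $N$ contain a subspace of dimension at least $(\omega/\pi-\eta)N$ on which $\|\varphi 1_{\mathbb T\setminus J_\omega}\|_2\le e^{-\theta N}\|\varphi\|_2$.*

*Proof.* Choose $\omega_1\in(0,\omega)$ and $\tau\in(0,1)$ with $(1-\tau)\omega_1/\pi>\omega/\pi-\eta$, and put $\ell=\lfloor\tau N\rfloor$. Take all $\varphi=(1+z)^\ell\varphi_1$, where $\varphi_1$ is real, has degree less than $N-\ell$, and vanishes at the $(N-\ell)$th roots of unity outside $J_{\omega_1}$. This space has dimension at least $\omega_1(N-\ell)/\pi-1$.

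By the discrete Parseval identity, $\|\varphi_1\|_2$ is at most the largest value of $|\varphi_1|$ at the remaining roots of unity. This value is at most $(2\cos\frac{\omega_1}2)^{-\ell}\sqrt N\|\varphi\|_2$. Outside $J_\omega$, we have $|\varphi|\le(2\cos\frac\omega2)^\ell|\varphi_1|$. Combining the two bounds proves the lemma. ∎

*Part (ii).* Let $\gamma<\gamma_r$ and $T=\lfloor\gamma mn\rfloor$. The map $\psi$ takes $J_\omega$ onto an arc $J_{\omega'}$, and $\omega'/\omega\to\gamma_r$ as $\omega\to0$. Fix $\omega$ and $\eta$ so that
$$\omega'/\pi-\eta>\gamma(\omega/\pi+\eta). \tag{22}$$

Apply Lemma 8 with $\omega'$ and $N=n$, and then apply the isometry
$$\varphi\mapsto\frac{\sqrt{1-r^2}}{1-rz}\,\varphi(\psi(z)).$$
We obtain a real space $\mathcal F$ of dimension at least $(\omega'/\pi-\eta)n$. Its elements have denominator $(1-rz)^n$ and numerator of degree less than $n$. Their relative norm outside $J_\omega$ is exponentially small.

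Apply the lemma again with $\pi-\omega$ and $N=T$, and replace $z$ by $-z$. This gives a space $\mathcal G$ of codimension at most $(\omega/\pi+\eta)T$ among the real polynomials of degree less than $T$. Its elements have exponentially small relative norm on $J_\omega$.

Now fix the input, and put $u(z)=\sum_tu_tz^t$. Then $\|u(z)\|\le\sqrt m\,T$ on $\mathbb T$. For a row $\mathbf f\in\mathcal F^m$, let $y$ be the Taylor polynomial of $\mathbf fu$ of degree less than $T$. By (22), the dimension of $\mathcal F^m$ exceeds the codimension of $\mathcal G$. We can therefore choose $\|\mathbf f\|_2=1$ with $y\in\mathcal G$. Then
$$\|y\|_2^2=\langle\mathbf fu,y\rangle\le\sqrt m\,T\big(\|\mathbf f1_{\mathbb T\setminus J_\omega}\|_2\,\|y\|_2+\|y1_{J_\omega}\|_2\big),$$
so $\|y\|_2$ is exponentially small.

Realize $\mathbf f(z)=q^\top(I-zA)^{-1}B$ in observable canonical form, with characteristic polynomial $(z-r)^n$. Perturb $B$ so that the pair is controllable, $\|\mathbf f\|_2\ge\frac12$, and $\|y\|_2$ remains exponentially small. Then pass to normalized coordinates. In these, $\|A\|,\|B\|\le1$ and $\|q\|=\|\mathbf f\|_2$.

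The error-free states satisfy $q^\top x_{t+1}=y_t$ throughout the experiment, so $\|q^\top X^0\|\le\|y\|_2$. By (7), the tolerance of the input is exponentially small. Comparison with (21) proves (ii). ∎
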